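# Critical Heterogeneity for Exact Recovery of Small Clusters in Sub-Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In Qing's individual-heterogeneous sub-Gaussian mixture model, each observation is an unknown positive multiple of its cluster center plus noise. The known guarantee for exact recovery deteriorates quickly when the clusters are unbalanced. We determine how much of this loss is necessary for any fixed number of clusters. The answer changes at two explicit values of the ratio $R$ between the largest and smallest scales. Below the first, imbalance costs nothing. Between the two, it has a polynomial statistical cost in high dimension, and a polynomial-time algorithm is optimal. From the second onward there is a further computational cost, which we prove for low-degree polynomials and, in part of the range, from the planted clique conjecture. For unknown centers with condition number at most $\kappa$, the computational transition lies exactly on the curve $R(\kappa-\kappa^{-1})=2$.

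## 1. Introduction

The groups of greatest interest in a clustering problem are often the smallest, such as a rare cell type in a large sample of common cells. In high dimension their centers are poorly estimated. One can still hope to recognize their members by comparing them with the center of a large group, which is estimated well. This paper asks when that remains possible if each observation has an unknown intensity.

For the classical Gaussian mixture model (GMM) with balanced clusters, Ndaoud [2] and X. Chen and Yang [3] found sharp thresholds for exact recovery. J. Chen and Yang [4] refined them for unequal sizes and allowed logarithmic imbalance. Even, Giraud and Verzelen [5] and Carpentier and Verzelen [6] exhibited computational barriers caused by a large number of balanced clusters. Dong et al. [7] designed a spectral method for imbalanced mixtures.

Qing [1] introduced the individual-heterogeneous model (Ih-GMM) and proved exact recovery for a hollowed, row-normalized spectral method called IhSC. His condition on the squared separation grows with the fifth power of the imbalance, while a bounded scale ratio affects only its constants. He left minimax lower bounds and phase transitions open.

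Two ideas from network analysis bear on this question. Ailon, Chen and Xu [8] reached small communities by peeling off large ones. Jin, Ke, Turner and Zhang [9] showed that degree parameters can erase the evidence that degrees give for a small community. We find the exact amount of heterogeneity at which the second mechanism defeats the first in the Ih-GMM.

Our contributions are the following.

- *A statistical transition.* With one dominant cluster and any fixed geometry of the centers, we determine the minimax separation up to constants. It jumps at an explicit scale ratio $R_1$.
- *A computational transition.* A peeling algorithm attains the minimax separation below a second explicit ratio $R_2$. For $R\ge R_2$ we prove computational lower bounds, and another algorithm matches the low-degree bound up to logarithms.
- *A critical curve.* In the parametrization of [1], with unknown geometry and no dominant cluster required, the computational boundary is $R(\kappa-\kappa^{-1})=2$.

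Section 2 defines the model and the critical ratios. Section 3 presents the peeling algorithm. Section 4 states the results and compares them with earlier work, and Section 5 concludes. Proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\sigma_k$ for the $k$th singular value, and $[n]=\{1,\dots,n\}$. The map $\operatorname{off}(\cdot)$ deletes the diagonal of a matrix. For $S\subseteq[n]$, $X_S$ consists of the columns of $X$ indexed by $S$, and $\bar x_S$ is their average. The same conventions apply to other matrices. Running times count real arithmetic operations.

## 2. The Model and Its Critical Ratios

We observe $X=[x_1,\dots,x_n]=P+E\in\mathbb R^{p\times n}$, where

$$x_i=P_i+\varepsilon_i,\qquad P_i=\omega_i\theta_{z_i},\qquad z_i\in[K],\qquad \omega_i\in[1,R].$$

The entries of $E$ are independent and satisfy $\mathbb E e^{tE_{ji}}\le e^{t^2/2}$ for all real $t$. Their laws are unknown and may all differ. This is the model of [1], with the noise level and the lower bound on the scales normalized to one. As there, $\Theta=[\theta_1,\dots,\theta_K]$ has full column rank. Exact recovery means finding the partition induced by $z$.

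Throughout, $K\ge2$, $R\ge1$ and $\alpha\in(0,1)$ are fixed, and $p\ge K$ is arbitrary. Every cluster size $n_k$ is at least an integer $m$ with

$$n^\alpha\le m\le n/(20K).$$

A *geometry* is a positive definite $K\times K$ matrix $G$ with $\min_{k\ne l}(G_{kk}+G_{ll}-2G_{kl})=1$. If $\Theta^\top\Theta=\Delta^2G$, then $\Delta$ is the minimum distance between centers. We consider two classes of models.

- In $\mathcal P(G,R,\Delta)$, we have $\Theta^\top\Theta=\Delta^2G$ and $n_1\ge 2n/3$.
- In $\mathcal Q(\kappa,R,\Delta)$, we have $\sigma_1(\Theta)/\sigma_K(\Theta)\le\kappa$, and the centers are at least $\Delta$ apart.

Constants $c,C>0$ depend only on $K,R,\alpha$ and on $G$ or $\kappa$. We take $n$ sufficiently large in terms of the same quantities.

**Definition 1.** For $L\subseteq[K]$, write $k\sim_L l$ if there are $a,a'\in[1,R]$ with

$$aG_{jk}=a'G_{jl}\qquad\text{for all }j\in L.$$

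A nonempty proper subset $L$ is *masking* if every $s\notin L$ satisfies $s\sim_L k$ for some $k\in L$. With $\min\emptyset=\infty$, set

$$R_1(G)=\min\{R\ge1:\ k\sim_{\{1\}}l\text{ for some }k\neq l\},$$

$$R_2(G)=\min\{R\ge1:\ \text{some }L\ni1\text{ is masking}\}.$$

Thus $k\sim_L l$ means that members of clusters $k$ and $l$ can have the same expected inner products with all centers in $L$. Three facts follow directly from the definition.

- We have $R_1\le R_2$, with equality when $K=2$.
- We have $R_1>1$ exactly when the first row of $G$ has distinct entries.
- If that row is positive, then $R_2\le\max_s\max\{G_{1s}/G_{11},\,G_{11}/G_{1s}\}$.

All thresholds will be values of one function of an effective sample size $N$:

$$\psi(N)=\log n+\sqrt{\frac{p\log n}{N}}.$$

The relevant sizes are $n$, $m$ and $m_*=\max\{1,m^2/n\}$. Note that $m_*\le m\le n$.

## 3. Peeling Algorithm

### 3.1 Ideal Case

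Suppose that there is no noise and that the centers in $L$ have been found. Observation $i$ then has the profile

$$(\langle x_i,\theta_j\rangle)_{j\in L}=\omega_i\Delta^2(G_{jz_i})_{j\in L}.$$

If $L$ is not masking, some new cluster has profiles bounded away from those of every known cluster. The nearest neighbors of a suitable member form a subsample containing no member of a known cluster. Some new cluster fills at least a fraction $1/K$ of this subsample, however rare it is in the full data. We find its center and repeat.

The next lemma identifies when a bound on the condition number guarantees that this process never stalls.

**Lemma 1.** *Let $\mathcal G_\kappa$ be the set of geometries with $\lambda_{\max}(G)\le\kappa^2\lambda_{\min}(G)$. If $R(\kappa-\kappa^{-1})<2$, no $G\in\mathcal G_\kappa$ has a masking set. If $R(\kappa-\kappa^{-1})\ge2$, some $G\in\mathcal G_\kappa$ has $R_2(G)\le R$.*

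### 3.2 Real Case

With noise, we estimate each direction by averaging a nearly pure set of observations. For $B\subseteq[n]$, put $A_B=\operatorname{off}(X_B^\top X_B)$.

The routine $\operatorname{Core}(B,\pi)$ computes a best rank-$K$ approximation $\hat A$ of $A_B$. For each $j\in B$, it finds the $\lceil\pi|B|\rceil$ rows of $\hat A$ closest to the span of row $j$ and records the largest of their distances to that span. It returns the index set with the smallest recorded distance.

Given a finite set $\mathcal U$ of unit vectors, we compare observations by

$$d_{\mathcal U}(i,j)=\min_{0\le t\le1}\ \max_{u\in\mathcal U}\,|\langle u,\,tx_i-(1-t)x_j\rangle|.$$

This is a linear program, and the minimization removes the unknown scales.

> **Algorithm 1 (Peeling).**
>
> **Input:** $X$, $K$, $m$, and a small constant $h$ with $1/h\in\mathbb N$.
>
> Assign the indices independently and uniformly to $J=K+2$ folds, and put $b=\lceil hm/(2J)\rceil$. For each union $T$ of two folds, call the other folds $F_1,\dots,F_K$ and do the following.
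>
> 1. Set $\mathcal S=\{\operatorname{Core}(F_1,\tfrac12),\ \operatorname{Core}(F_1,\tfrac1{2K})\}$.
> 2. For $t=2,\dots,K$, compute $d_t(i,j)=\max_{S\in\mathcal S}|\langle x_i-x_j,\bar x_S\rangle|$ on $F_t$. Let $B_i$ be the $b$ indices of $F_t$ nearest to $i$. Then add $\operatorname{Core}(B_i,\tfrac1{2K})$ to $\mathcal S$ for every $i\in F_t$.
> 3. Let $\mathcal U$ consist of the normalized nonzero vectors $\bar x_S$, $S\in\mathcal S$.
> 4. Place $i,j\in T$ together if and only if $d_{\mathcal U}(i,j)\le4\sqrt{\log n}$.

Every pair of indices lies in some $T$, so these decisions determine the partition. The algorithm runs in polynomial time. It does not use $\Delta$, and it depends on $G$ and $R$ only through the choice of $h$.

## 4. Exact Recovery

We say that an estimator *succeeds* on a class if it achieves exact recovery with probability at least $1-n^{-2}$ under every member of the class. We first allow unlimited computation.

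**Theorem 1 (statistical threshold).** *Let $N=n$ if $R<R_1(G)$, and $N=m$ if $R\ge R_1(G)$.*

*(a) If $\Delta^2\le c\psi(N)$, every estimator fails with probability at least $1/2$ under some member of $\mathcal P(G,R,\Delta)$ with standard Gaussian noise.*

*(b) If $\Delta^2\ge C\psi(N)$, some estimator succeeds on $\mathcal P(G,R,\Delta)$.*

**Theorem 2 (polynomial time).** *A polynomial-time estimator succeeds on $\mathcal P(G,R,\Delta)$ in each of the following cases:*

*(a) $R<R_1(G)$ and $\Delta^2\ge C\psi(n)$;*

*(b) $R<R_2(G)$ and $\Delta^2\ge C\psi(m)$;*

*(c) $\Delta^2\ge C\psi(m_*)$.*

Part (b) is attained by Algorithm 1. The estimator in (a) uses $G$, $R$ and $\Delta$, and the one in (c) uses none of them. All our lower bounds allow the estimator to know these parameters.

The next theorem shows where (c) is the best available rate. The planted clique conjecture asserts that, for fixed $\epsilon\in(0,1/2)$, no polynomial-time algorithm finds a clique of size $\lceil p^{1/2-\epsilon}\rceil$ planted in an Erdős–Rényi graph with $p$ vertices and edge probability $1/2$, with probability at least $1/3$ for all large $p$.

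**Theorem 3 (computational lower bounds).** *Let $R\ge R_2(G)$.*

*(a) Suppose $p\ge m_*$. There is a prior on models with standard Gaussian noise that lies in $\mathcal P(G,R,\Delta)$ with probability at least $1-Ke^{-m/4}$ and has the following property. For two fixed indices, $\xi=\mathbb I\{z_{i_0}\ne z_{i_1}\}$ has variance at least $m/n$. If $D\ge1$, $\epsilon\in(0,1]$ and*

$$\Delta^2\le c\,\epsilon D^{-6}\sqrt{p/m_*},$$

*then every polynomial $f$ of degree at most $D$ satisfies $\mathbb E(f(X)-\xi)^2\ge(1-\epsilon)\operatorname{Var}\xi$.*

*(b) Let $n,m,\Delta$ be efficiently computable functions of $p$, with $n\ge p$ and $\max\{m,\Delta^2\}\le p^{1/2-\epsilon}$ for a fixed $\epsilon>0$. Under the planted clique conjecture, no polynomial-time algorithm achieves exact recovery with probability at least $1/2$ throughout $\mathcal P(G,R,\Delta)$ for all large $p$.*

A successful estimator would predict $\xi$ with mean squared error $o(\operatorname{Var}\xi)$. For polylogarithmic $D$, Theorems 1(a) and 3(a) therefore match Theorem 2(c) up to logarithms. If $p<m_*$, then $\psi(m_*)\le2\log n$, and Theorem 1(a) alone matches it. Table 1 collects the thresholds.

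**Table 1.** Thresholds for $\Delta^2$.

| Heterogeneity | Any estimator | Polynomial time |
|---|---|---|
| $R<R_1$ | $\psi(n)$ | $\psi(n)$ |
| $R_1\le R<R_2$ | $\psi(m)$ | $\psi(m)$ |
| $R\ge R_2$ | $\psi(m)$ | $\psi(m_*)$, in the sense of Theorem 3 |

For example, take

$$G\propto\begin{pmatrix}1&1/2&1/3\\1/2&1&0\\1/3&0&1\end{pmatrix},\qquad p=n^2,\qquad m\asymp\sqrt n.$$

Then $R_1=3/2$ and $R_2=3$. Up to logarithms, the last column of Table 1 reads $n^{1/2}$, $n^{3/4}$, $n$.

Both jumps occur although every observation carries at least as much signal as it does at $R=1$. If the scales were known, dividing by them would give a model in $\mathcal P(G,1,\Delta)$, and $\psi(n)$ would suffice. More generally, for the classical GMM the last two rows of Table 1 occur only on a null set of geometries. For every $R>1$, the last row occurs on a nonempty open set.

We now pass to the parameters used in [1].

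**Corollary 1.** *Fix $K\ge3$ and $\kappa\ge1$. The statistical threshold for $\Delta^2$ on $\mathcal Q(\kappa,R,\Delta)$ is of order $\psi(m)$.*

*(a) If $R(\kappa-\kappa^{-1})<2$, Algorithm 1 with $h=h(K,\kappa,R)$ succeeds when $\Delta^2\ge C\psi(m)$.*

*(b) If $R(\kappa-\kappa^{-1})\ge2$, a polynomial-time estimator succeeds when $\Delta^2\ge C\psi(m_*)$, and both lower bounds of Theorem 3 hold for $\mathcal Q(\kappa,R,\Delta)$.*

For $1<\kappa<1+\sqrt2$, the classical model thus has no computational gap, and a bounded amount of heterogeneity creates one. The orthogonal centers of equal length used in the simulations of [1] have $\kappa=1$, so they are on the easy side for every fixed $R$.

### 4.1 Comparison with Prior Work

Let the smallest cluster have size $m$, and put $\tau=n/m$ and $d=\max\{n,p\}$. In the notation of [1], $\beta\asymp1/\tau$ and $\mu\ge\mu_1\asymp\tau$. Table 2 evaluates Theorem 1 of [1] in the most favorable case, $\mu\asymp\tau$.

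**Table 2.** Exact recovery conditions for fixed $K$, $\kappa$ and $R$.

| Work | Model | Imbalance | Order of $\Delta^2$ required |
|---|---|---|---|
| J. Chen and Yang [4] | GMM | $\tau\le c\log n$ | $\log n+\sqrt{\tau p\log n/n}$ |
| Qing [1] | Ih-GMM | $\tau\ll n^{2/7}$ and $\tau^5\log^2d\ll p$ | $(\tau^5+\tau^{5/2}\sqrt{p/n})\log d$ |
| Here, $R<R_1$ | Ih-GMM | $\tau\le n^{1-\alpha}$ | $\log n+\sqrt{p\log n/n}$ |
| Here, $R_1\le R<R_2$ | Ih-GMM | $\tau\le n^{1-\alpha}$ | $\log n+\sqrt{\tau p\log n/n}$ |
| Here, $R\ge R_2$ | Ih-GMM | $\tau\le n^{1-\alpha}$ | $\log n+\min\{\tau,\sqrt n\}\sqrt{p\log n/n}$ |

*Dependence on imbalance.* The factor $\tau^5$ in [1] can be removed. The exponent $5/2$ can be lowered to $0$, $1/2$ or $1$, according to the phase, and our lower bounds show that these values are the limit. No incoherence condition is needed. The results of [2–4] have sharp constants, which ours do not, but the lower bounds there for unequal sizes concern symmetric centers or comparable clusters.

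*Source of hardness.* The barriers in [5, 6] require a growing number of clusters, whereas ours already occurs at $K=2$. The rates $\psi(m)$ and $\psi(m_*)$ have the form familiar from sparse principal component analysis and submatrix problems [10–12], and we do not claim that form as new. The new result is the necessary and sufficient condition on the geometry and the scale ratio for each rate.

*Small communities.* The closest conceptual precedent is [9], which studies detection of a small community and proves lower bounds for a degree-matched model. Masking by a single cluster is the analogue of their degree matching. We treat exact recovery, restrict the available scales, and prove the converse that recovery is efficient whenever masking is impossible. Peeling comes from [8]. Here it has to proceed through profiles, because its success depends on the geometry.

*Techniques.* The analysis of Core uses the row-counting argument of [13, 14]. Sample splitting is used as in [15], and the spectral step in Theorem 2(c) is a one-sided perturbation argument in the spirit of [16]. Theorem 3 applies the cumulant bound of [12] and a bipartite embedding of the kind used in [10, 11].

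## 5. Conclusion

Bounded individual heterogeneity can change the separation needed for exact recovery by a polynomial factor. It does so statistically when two clusters can look alike from the dominant center. It does so computationally when all clusters not yet found can imitate those already found.

Several questions remain. Our constants depend on $K$ and deteriorate as $R$ approaches a critical ratio from below, so the critical windows are not described. The planted clique reduction covers only part of the low-degree range. It would also be useful to know how close IhSC itself comes to the thresholds in Table 1.

## Appendix A. Technical proofs

Write $\ell=\log n$ and $\lambda=\lambda_{\min}(G)$, and let the columns of $V$ be an orthonormal basis of $\operatorname{col}\Theta$. We use $\|P_i\|\le C\Delta$ and $\|\Theta a\|\ge c\Delta\|a\|_1$ without comment. Put

$$\operatorname{err}(s)=\Delta\sqrt\ell+\psi(s).$$

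If $\Delta^2\ge C_0\psi(N)$ and $s\ge c_1N$ for a fixed $c_1>0$, then $\operatorname{err}(s)/\Delta^2$ is as small as we wish once $C_0$ is large.

All upper bounds use the folds of Algorithm 1. By Chernoff's inequality and $m\ge n^\alpha$, with probability at least $1-n^{-3}$ every fold contains between $0.99n_k/J$ and $1.01n_k/J$ members of every cluster $k$. We condition on such folds, fix $T$, and work on the event of Lemma 2. Only a bounded number of exceptional events arise, each of probability $O(n^{-3})$.

Call a set $\mathcal U$ of at most $n^3$ unit vectors a *frame* if

$$\max_{u\in\mathcal U}|\langle u,\Theta a\rangle|\ge9\sqrt\ell\,\|a\|_1\qquad\text{for all }a\in\mathbb R^K.$$

By Lemma 3, step 4 is correct once a frame has been computed without using $X_T$.

### A.1 Proof of Lemma 1

Masking is unchanged by rescaling $G$, so suppose its eigenvalues lie in $[1,\kappa^2]$. Let $g=G_{kk}$. The $k$th diagonal entry of $(G-I)(\kappa^2I-G)\succeq0$ gives $\sum_{s\ne k}G_{ks}^2\le(g-1)(\kappa^2-g)$. Hence, for $s\neq k$,

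$$\frac{G_{ks}}{G_{kk}}\le\max_{1\le g\le\kappa^2}\frac{\sqrt{(g-1)(\kappa^2-g)}}{g}=\frac{\kappa-\kappa^{-1}}2.$$

If $s\sim_Lk$ with $k\in L$ and $s\notin L$, taking $j=k$ in Definition 1 gives $G_{ks}/G_{kk}\ge1/R$. This proves the first assertion.

For the second, continuity provides $g\in[1,\kappa^2]$ with $\sqrt{(g-1)(\kappa^2-g)}=g/R$. Take

$$G\propto\begin{pmatrix}g&g/R\\ g/R&1+\kappa^2-g\end{pmatrix}\oplus I_{K-2}.$$

The first block has eigenvalues $1$ and $\kappa^2$. Since $RG_{j2}=G_{j1}$ for all $j\ne2$, the set $[K]\setminus\{2\}$ is masking. ∎

### A.2 Proof of Theorem 1

**A family of priors.** Let $L\subseteq[K]$. Gram–Schmidt orthogonalization, starting with the labels in $L$, gives a $K\times K$ matrix $\Gamma$ with $\Gamma^\top\Gamma=G$ whose columns $\Gamma_j$, $j\in L$, span the coordinate subspace $\mathbb R^L$. If $k\sim_Ll$ with scales $a,a'$, then $a\Gamma_k-a'\Gamma_l$ is orthogonal to these columns. Therefore

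$$a\Gamma_k-a'\Gamma_l\ \text{ vanishes on }L.\tag{1}$$

For any orthonormal $u_1,\dots,u_K$, the matrix $\Theta=\Delta[u_1,\dots,u_K]\Gamma$ satisfies $\Theta^\top\Theta=\Delta^2G$.

Partition $[p]$ into blocks $I_1,\dots,I_K$ of size at least $p/(2K)$. Let $u_r$ have entries $\zeta_j/\sqrt{|I_r|}$ on $I_r$ and zeros elsewhere. In the *$L$-prior*, $\zeta_j=1$ on blocks indexed by $L$, and the other $\zeta_j$ are independent uniform signs. All entries of $P$ are then at most $\delta=C\Delta/\sqrt p$ in absolute value.

**Lower bound.** If $N=n$, take $L=\emptyset$, $(k,l)=(1,2)$ and $a=a'=1$. If $N=m$, take $L=\{1\}$ and distinct labels $k\sim_Ll$ with their scales $a,a'$. Draw $\Theta$ from the $L$-prior.

Give each cluster other than the first $m$ reference members of scale one. Add $m$ test points with label $k$ and scale $a$. Put all other indices in cluster 1 with scale one. Let $\mathbb P_0$ be the resulting marginal law of $X$. For $t\in[m]$, define $\mathbb P_t$ by giving test point $t$ label $l$ and scale $a'$ instead. These models lie in $\mathcal P(G,R,\Delta)$ and have distinct partitions.

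Convexity of relative entropy gives $\mathrm{KL}(\mathbb P_t\|\mathbb P_0)\le C\Delta^2$. We claim that, if $\delta\le1$, also

$$\mathrm{KL}(\mathbb P_t\|\mathbb P_0)\le CN\Delta^4/p.\tag{2}$$

The rows of $X$ are independent. By (1), rows in blocks indexed by $L$ have the same law under both measures. Every other row has the form $Y=\zeta v+Z$, where $Z$ is standard normal and $v$ has at most $KN$ nonzero entries. Only the test coordinate of $v$ changes between the two measures.

Let $v_-$ and $Y_-$ omit that coordinate. The law of $Y_-$ is the same under both measures, and $\eta=\mathbb E[\zeta\mid Y_-]=\tanh\langle v_-,Y_-\rangle$ satisfies

$$\mathbb E\eta^2\le\min\{1,\ \|v_-\|^2+\|v_-\|^4\}\le2\|v_-\|^2\le2KN\delta^2.$$

If the test coordinate of $v$ equals $w$, the conditional density of that coordinate of $Y$, relative to $\mathcal N(0,1)$, is

$$f_w(y)=e^{-w^2/2}(\cosh wy+\eta\sinh wy).$$

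For $|w|\le\delta\le1$ we have

$$f_w(y)\ge e^{-1/2-|y|},\qquad |f_w(y)-1|\le(2\delta^2+|\eta|\delta)e^{|y|}.$$

The conditional $\chi^2$-divergence is therefore at most $C(\delta^4+\eta^2\delta^2)$. By the chain rule each row contributes at most $CN\delta^4$, which proves (2).

Now suppose $\Delta^2\le c\psi(N)$. Either $\Delta^2\le2c\ell$, or $\Delta^2\le2c\sqrt{p\ell/N}$. In the second case $\delta\le1$ and (2) applies. In both cases $\mathrm{KL}(\mathbb P_t\|\mathbb P_0)\le\frac14\log m$ for small $c$. By Fano's inequality, any estimator identifies a uniformly chosen $t$ with probability at most $1/4+\log2/\log m\le1/2$. This proves (a).

**Upper bound.** The case $R<R_1$ is Theorem 2(a). We show that $\Delta^2\ge C\psi(m)$ suffices for every geometry.

Put $s=\lceil m/(2J)\rceil$. For disjoint $S_1,\dots,S_K\subseteq F_1$ of size $s$, let $B$ be their union and $W=s^{-1}[\mathbf 1_{S_1},\dots,\mathbf 1_{S_K}]\in\mathbb R^{B\times K}$. Choose the sets that maximize $\lambda_{\min}(W^\top A_BW)$. Since $\|W\|^2=1/s$, bound (6) gives, uniformly over all choices,

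$$\|W^\top A_BW-(P_BW)^\top P_BW\|\le\lambda\Delta^2/4.$$

Taking each $S_k$ inside cluster $k$ gives $\sigma_K(P_BW)^2\ge\lambda\Delta^2$. The maximizer therefore has $\sigma_K(P_BW)^2\ge\lambda\Delta^2/2$. The columns of $P_BW$ are the averages $\bar P_{S_k}$, so Lemma 4 yields a frame. ∎

### A.3 Proof of Theorem 2

In parts (a) and (b) we first choose $h$ small. We then choose the separation constant $C_0$ and $n$ large in terms of $h$. Constants multiplying powers of $h$ do not depend on $h$.

Suppose $S$ is computed from folds that do not contain $i$. Conditionally on those folds, $|\langle\varepsilon_i,\bar x_S\rangle|\le4\sqrt\ell\|\bar x_S\|$ except with probability $2n^{-8}$. Together with (4) and (5), this gives

$$|\langle x_i,\bar x_S\rangle-\langle P_i,\bar P_S\rangle|\le|\langle P_i,\bar\varepsilon_S\rangle|+|\langle\varepsilon_i,\bar x_S\rangle|\le C\operatorname{err}(|S|).$$

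We use $O(n^2)$ such pairs $(i,S)$. All sets have size at least $cn$ in part (a) and at least $chm$ in part (b). With (6), we may therefore assume that every pair and every set used satisfies

$$|\langle x_i,\bar x_S\rangle-\langle P_i,\bar P_S\rangle|\le h^2\Delta^2,\qquad \|A_B-P_B^\top P_B\|\le h^2|B|\Delta^2.\tag{3}$$

Say that $S$ *represents* $k$ if $\|\bar P_S-a\theta_k\|\le C_1h^2\Delta$ for some $a\in[1,R]$, where $C_1$ is the constant of Lemma 5. Cluster 1 fills more than $60\%$ of $F_1$. Lemma 5 shows that $\operatorname{Core}(F_1,1/2)$ is nearly contained in one cluster, and only cluster 1 is large enough. Hence this set represents 1.

**Part (a).** Let $S=\operatorname{Core}(F_1,1/2)$, with its factor $a$, and put

$$\hat a=\Big(\frac{\mathbf 1^\top A_S\mathbf 1}{|S|^2\Delta^2G_{11}}\Big)^{1/2}.$$

By (3), $\hat a=a+O(h^2)$. For $i\in T$ it follows that

$$\frac{\langle x_i,\bar x_S\rangle}{\hat a\Delta^2}=\omega_iG_{1z_i}+O(h^2).$$

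Since $R<R_1$, the compact intervals $\{tG_{1k}:1\le t\le R\}$, $k\in[K]$, are disjoint. For small $h$, the nearest interval gives the correct label.

**Part (b).** Since $R<R_2$, compactness shows that

$$\gamma=\min_{1\in L\subsetneq[K]}\ \max_{s\notin L}\ \min_{k\in L;\ a,a'\in[1,R]}\ \max_{j\in L}|aG_{js}-a'G_{jk}|>0.$$

Let $L\ni1$ be the set of labels represented in $\mathcal S$ before round $t$. Suppose $L\neq[K]$, and let $s\notin L$ attain the maximum in the display for this $L$.

Divide $[1,R]$ into $1/h$ equal intervals. One of them contains the scales of at least $b$ members of cluster $s$ in $F_t$. Fix one such member $i$. By (3), every other such member $j$ satisfies

$$d_t(i,j)\le Ch\Delta^2.$$

On the other hand, if $z_j\in L$, some $r\in L$ has $|\langle P_i-P_j,\theta_r\rangle|\ge\gamma\Delta^2$. A set representing $r$ then gives

$$d_t(i,j)\ge(\gamma-Ch^2)\Delta^2.$$

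For small $h$, the set $B_i$ therefore contains no index with label in $L$. Some cluster fills at least a fraction $1/K$ of $B_i$. By Lemma 5, $\operatorname{Core}(B_i,1/(2K))$ represents a label outside $L$.

Each round adds a label until none is missing, so after round $K$ there are sets $S_1,\dots,S_K$ representing all labels. For small $h$ they satisfy $\sigma_K([\bar P_{S_1},\dots,\bar P_{S_K}])\ge\Delta\sqrt\lambda/2$. Lemma 4 shows that $\mathcal U$ is a frame.

**Part (c).** We construct a frame from $F=F_1$. If $m\le\sqrt n$, then $m_*=1$. The normalized observations in $F$ form a frame, by Lemma 4 applied to one singleton from each cluster.

Suppose $m>\sqrt n$, and put $\nu=\sqrt{np\ell}$. The hypothesis gives $\Delta^2\ge C_0\ell$ and $m\Delta^2\ge C_0\nu$.

*Case $p\ge n\ell$.* Put $Y=V^\top X_F$ and $\sigma=\sigma_K(Y)$. Keeping $\lceil m/(2J)\rceil$ columns from each cluster and using (4) shows that $\sigma^2\ge cm\Delta^2$. We have

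$$A_F-Y^\top Y=\operatorname{off}(E_F^\top E_F)-E_F^\top VV^\top E_F-\operatorname{diag}\big(\|P_i\|^2+2\langle P_i,\varepsilon_i\rangle\big).$$

By Lemma 2, this matrix has norm at most $C(\nu+\Delta^2)\le\sigma^2/4$.

Let $\mathcal W$ be spanned by eigenvectors for the $K$ largest eigenvalues of $A_F$. By Weyl's inequality, $\|Yw\|^2\ge\sigma^2\|w\|^2/2$ on $\mathcal W$. Thus for each unit $v\in\operatorname{col}\Theta$ there is $w\in\mathcal W$ with $Yw=V^\top v$ and $\|w\|\le\sqrt2/\sigma$. Then

$$X_Fw=v+(I-VV^\top)E_Fw,\qquad\langle X_Fw,v\rangle=1,\qquad\|X_Fw\|\le1+C\sqrt p/\sigma.$$

An orthonormal basis $\mathcal U$ of $X_F\mathcal W$ consequently satisfies

$$\max_{u\in\mathcal U}|\langle u,\Theta a\rangle|\ge c\min\{\Delta,\ \Delta^2\sqrt{m/p}\}\|a\|_1\ge9\sqrt\ell\,\|a\|_1.$$

*Case $p<n\ell$.* For each interval $I\subsetneq[p]$, let $M_I$ be the $(I,I^c)$ block of $X_FX_F^\top$. Let $\mathcal U$ contain all coordinate vectors and the leading left singular vectors of every $M_I$, up to $K$ for each, padded with zeros. There are at most $n^3$ vectors.

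Choose $V$ so that $P_F=V\Sigma U^\top$ is a singular value decomposition. Then $\sigma_K(\Sigma)^2\ge cm\Delta^2$. Set $\tilde V=X_FU\Sigma^{-1}$. Since $\mathbb EE_FE_F^\top$ is diagonal, (7) and the identity

$$X_FX_F^\top=\tilde V\Sigma^2\tilde V^\top+E_FE_F^\top-(E_FU)(E_FU)^\top$$

give

$$\|\tilde V-V\|\le C/\sqrt{C_0},\qquad\|M_I-\tilde V_I\Sigma^2\tilde V_{I^c}^\top\|\le C\nu.$$

Here subscripts on $V$ and $\tilde V$ select rows.

The squared row norms of $V$ sum to $K$. Scan $[p]$ from left to right, alternately taking a maximal, possibly empty, interval with $\|V_I\|_F^2\le1/2$ and then one coordinate. Each complete pair has weight above $1/2$, so at most $4K$ pieces result. For a unit vector $v=Vy$, some piece $I$ therefore has $\|v_I\|\ge1/(2\sqrt K)$.

If this piece is a single coordinate, that coordinate vector has inner product at least $c$ with $v$ in absolute value. Otherwise $\sigma_K(V_{I^c})\ge1/\sqrt2$, and hence $\sigma_K(\tilde V_{I^c})\ge1/2$. There is then $w$ with $\tilde V_{I^c}^\top w=\Sigma^{-2}y$ and $\|w\|\le C/(m\Delta^2)$.

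Let $\hat\Pi$ project onto the selected singular vectors of $M_I$. Since $\sigma_{K+1}(M_I)\le C\nu$ and $\tilde V_Iy=\tilde V_I\Sigma^2\tilde V_{I^c}^\top w$,

$$\|v_I-\hat\Pi v_I\|\le\|\tilde V-V\|+C\nu\|w\|\le C/\sqrt{C_0}.$$

In either case $\max_{u\in\mathcal U}|\langle u,v\rangle|\ge c$. As $\Delta^2\ge C_0\ell$, the set $\mathcal U$ is a frame. ∎

### A.4 Proof of Theorem 3

Fix a masking set $L\ni1$. For each $s\notin L$, choose $k(s)\in L$ and scales $a_s,a_s'$ witnessing $s\sim_Lk(s)$. With $\Gamma$ as in Section A.2, the vector $w_s=a_s\Gamma_s-a_s'\Gamma_{k(s)}$ vanishes on $L$.

Take disjoint index sets $Q_2,\dots,Q_K$ of a common size $n_0$, where $m\le n_0\le n/(3K)$. Assign labels and scales as follows.

- Indices outside these sets have label 1 and scale one.
- For $k\in L\setminus\{1\}$, indices in $Q_k$ have label $k$ and scale one.
- For $s\notin L$, each $i\in Q_s$ carries a bit $\xi_i$. Its label and scale are $(s,a_s)$ if $\xi_i=1$, and $(k(s),a_s')$ otherwise.

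With $\Theta=\Delta[u_1,\dots,u_K]\Gamma$, an index of the last kind has mean

$$P_i=a_s'\theta_{k(s)}+\xi_i\,\Delta\sum_{r\notin L}(w_s)_r\,u_r.$$

The first term, and the means of all other indices, involve only the vectors $u_r$ with $r\in L$.

**Part (a).** Use the $L$-prior, $n_0=\lfloor n/(3K)\rfloor$, and independent bits of mean $\rho=2m/n_0\le1/2$. By Chernoff's inequality, all clusters have at least $m$ members except with probability $Ke^{-m/4}$. Choose $s\notin L$, an index $i_0\in Q_s$, and an index $i_1$ whose label is always $k(s)$. Then $\xi=\xi_{i_0}$ and $\operatorname{Var}\xi=\rho(1-\rho)\ge m/n$.

Subtracting a deterministic matrix preserves polynomial degrees. We may therefore assume that $X=W+E$, where the entries of $W$ that are not identically zero are

$$W_{ji}=c_{ji}\zeta_j\xi_i,\qquad |c_{ji}|\le\delta=C\Delta/\sqrt p.$$

The coefficients $c_{ji}$ are deterministic, and the signs and bits are independent.

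We use the following consequence of Schramm and Wein [12, Theorem 2.2]. If $E$ is standard Gaussian and independent of the bounded pair $(W,\xi)$, then every polynomial $f$ of degree at most $D$ satisfies

$$\mathbb E(f(W+E)-\xi)^2\ge\mathbb E\xi^2-\sum_{|H|\le D}\operatorname{cum}_H^2.$$

The sum is over multisets $H$ of matrix positions, and $\operatorname{cum}_H$ is the joint cumulant of $\xi$ and the entries of $W$ listed in $H$.

The empty multiset contributes $\rho^2$. View a nonempty $H$ as a bipartite multigraph with $e$ edges, $r$ observations and $q$ features. By independence, its cumulant vanishes unless the graph is connected and contains $i_0$. By sign symmetry, it also vanishes unless every feature has even degree. We may thus assume

$$e\ge2,\qquad q\le e/2,\qquad r-1\le e-q.$$

Each product of moments in the moment–cumulant formula has absolute value at most $\delta^e\rho^r$. The absolute values of the coefficients sum to at most $(e+1)^{e+1}$. Hence

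$$|\operatorname{cum}_H|\le(e+1)^{e+1}\delta^e\rho^r.$$

There are at most $n^{r-1}p^qe^{2e}$ multigraphs with given $e,r,q$, and at most $e^2$ pairs $(r,q)$. Since $n\rho^2\le Cm_*$ and $p\ge m_*\ge1$,

$$(n\rho^2)^{r-1}p^q\le C^em_*^{\,e-q}p^q\le C^e(m_*p)^{e/2}.$$

Also $e^{2e+2}(e+1)^{2e+2}\le(2D)^{6e}$ for $2\le e\le D$. Combining these estimates,

$$\sum_{|H|\le D}\operatorname{cum}_H^2\le\rho^2\Big[1+\sum_{e=2}^D\big(CD^6\Delta^2\sqrt{m_*/p}\big)^e\Big]\le(1+\epsilon)\rho^2.$$

The mean squared error is at least $\rho-(1+\epsilon)\rho^2\ge(1-\epsilon)\rho(1-\rho)$.

**Part (b).** Consider a random graph on $[p]$ with a uniformly planted clique $\mathcal K$ of size $k_0=\lceil p^{(1-\epsilon)/2}\rceil$. Let $\mathsf A$ be its adjacency matrix with entries $\pm1$. Since $n\ge p$, vertices can index both features and observations.

Take disjoint sets $I_1,\dots,I_K,Q_2,\dots,Q_K\subseteq[p]$ of size $n_0=\lfloor p/(3K)\rfloor$. With probability $1-o(1)$, each contains at least $k_0/(4K)$ clique vertices. This number is of larger order than both $m$ and $\Delta^2$.

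In the configuration above, set $\xi_i=\mathbb I\{i\in\mathcal K\}$. Let $u_r$ be the normalized indicator of $I_r$ for $r\in L$, and of $I_r\cap\mathcal K$ for $r\notin L$.

Suppose first that the numbers $k_r=|I_r\cap\mathcal K|$ are known. Form the deterministic part of $P$. For $r,s\notin L$, add

$$\Delta(w_s)_r\,k_r^{-1/2}\,\mathsf A_{ji}$$

at every position $(j,i)\in I_r\times Q_s$. Conditionally on $\mathcal K$, the resulting matrix has mean $P$. Its noise entries are zero or independent uniform signs multiplied by numbers of absolute value at most one. Its law therefore belongs to $\mathcal P(G,R,\Delta)$.

Exact recovery reveals $Q_s\cap\mathcal K$ for any $s\notin L$: these are the indices of $Q_s$ not grouped with a known member of cluster $k(s)$. Except with probability $p2^{-k_0/(4K)}$, no vertex outside $\mathcal K$ is adjacent to all of them. Adding their common neighbors therefore gives $\mathcal K$.

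Finally, try all of the at most $p^K$ values of $(k_r)$ and output any resulting clique of size $k_0$. Since $n\le m^{1/\alpha}\le p^{1/(2\alpha)}$, this takes polynomial time. It succeeds with probability at least $1/2-o(1)$, contradicting the conjecture. ∎

### A.5 Proof of Corollary 1

A member of $\mathcal Q(\kappa,R,\Delta)$ has $\Theta^\top\Theta=\Delta'^2G$ with $\Delta'\ge\Delta$ and $G\in\mathcal G_\kappa$. The set $\mathcal G_\kappa$ is compact, and its eigenvalues lie in $[1/(2\kappa^2),\kappa^2/2]$.

The exhaustive estimator in Section A.2 and the estimator in Theorem 2(c) use neither $G$, nor $\Delta'$, nor a dominant cluster. Their constants depend on $G$ only through these eigenvalue bounds, so both guarantees hold on $\mathcal Q$. Since $K\ge3$, the geometry $I_K/2$ has $R_1=1$. Theorem 1(a) then gives the matching statistical lower bound.

For (a), take the minimum defining $\gamma$ over all nonempty proper sets $L$. The result is continuous in $G$ and positive by Lemma 1, so it is bounded below on $\mathcal G_\kappa$. By Lemma 5, $\operatorname{Core}(F_1,1/(2K))$ represents some label even when no cluster dominates. The induction in Theorem 2(b) now applies unchanged.

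For (b), Lemma 1 provides $G\in\mathcal G_\kappa$ with $R\ge R_2(G)$. Apply Theorem 3 to $\mathcal P(G,R,\Delta)\subseteq\mathcal Q(\kappa,R,\Delta)$. ∎

## Appendix B. Technical lemmas

**Lemma 2.** *With probability $1-O(n^{-3})$, for all $i\in[n]$ and all nonempty $S\subseteq[n]$, with $s=|S|$,*

$$\|V^\top\varepsilon_i\|\le C\sqrt\ell,\tag{4}$$

$$\sqrt\ell\,\|\bar x_S\|\le C\operatorname{err}(s),\qquad\|\operatorname{off}(E_S^\top E_S)\|\le Cs\,\psi(s),\tag{5}$$

$$\|A_S-P_S^\top P_S\|\le C\big(s\operatorname{err}(s)+\Delta^2\big).\tag{6}$$

*For a fixed $F\subseteq[n]$ and a fixed $|F|\times K$ matrix $U$ with orthonormal columns, with the same probability,*

$$\|E_F\|^2\le C(p+n),\quad\|E_FU\|^2\le C(p+\ell),\quad\|E_FE_F^\top-\mathbb EE_FE_F^\top\|\le C\big(\sqrt{n(p+\ell)}+p+\ell\big).\tag{7}$$

*Proof.* Every linear form in $E$ with coefficient vector of norm one exceeds $t$ in absolute value with probability at most $2e^{-t^2/2}$. This gives (4). The unit sphere of $\mathbb R^q$ has a $1/4$-net of size at most $9^q$, and such nets give the first two bounds in (7). They also give $\|\bar\varepsilon_S\|\le C(\sqrt{p/s}+\sqrt\ell)$ except with probability $n^{-5s}$. A union bound over at most $n^s$ sets of each size proves the first part of (5).

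The Hanson–Wright inequality [17] states that a quadratic form in the entries of $E$ with matrix $Q$ deviates from its mean by at most $C(\|Q\|_F\sqrt t+\|Q\|t)$, except with probability $2e^{-t}$.

For a unit vector $w$, the form $w^\top\operatorname{off}(E_S^\top E_S)w$ has mean zero and matrix $\operatorname{off}(ww^\top)\otimes I_p$. This matrix has Frobenius norm at most $\sqrt p$ and spectral norm at most one. Taking $t=Cs\ell$ and a union bound over nets and sets proves the second part of (5).

For a unit vector $v$, the form $\|E_F^\top v\|^2$ has matrix $I_{|F|}\otimes vv^\top$. Taking $t=C(p+\ell)$ and a net proves the last bound in (7).

Finally,

$$A_S-P_S^\top P_S=\operatorname{off}(P_S^\top E_S+E_S^\top P_S)+\operatorname{off}(E_S^\top E_S)-\operatorname{diag}(\|P_i\|^2).$$

By (4), the entries of the first term are at most $C\Delta\sqrt\ell$ in absolute value. This proves (6). ∎

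**Lemma 3.** *Let $\mathcal U$ be a set of at most $n^3$ unit vectors, independent of $X_T$. Except with probability $2n^{-4}$, if $\mathcal U$ is a frame, then step 4 of Algorithm 1 is correct for all $i,j\in T$.*

*Proof.* Outside an event of that probability, $|\langle u,\varepsilon_i\rangle|\le4\sqrt\ell$ for all $u\in\mathcal U$ and $i\in T$. If $z_i=z_j$, the choice $t=\omega_j/(\omega_i+\omega_j)$ cancels the signal, so $d_{\mathcal U}(i,j)\le4\sqrt\ell$. If $z_i\ne z_j$, then for every $t\in[0,1]$ we have $tP_i-(1-t)P_j=\Theta a$ with $\|a\|_1\ge1$. Hence $d_{\mathcal U}(i,j)\ge5\sqrt\ell$. ∎

**Lemma 4.** *Work on the event of Lemma 2. Let $S_1,\dots,S_K$ have size at least $s$, and suppose $\sigma_K([\bar P_{S_1},\dots,\bar P_{S_K}])\ge\Delta\sqrt\lambda/2$. If $\Delta^2\ge C\psi(s)$, the vectors $\bar x_{S_k}/\|\bar x_{S_k}\|$ form a frame.*

*Proof.* The vectors $\bar P_{S_k}$ span $\operatorname{col}\Theta$. For $v=\Theta a$, (4) gives

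$$\max_k|\langle\bar x_{S_k},v\rangle|\ge(c\Delta-C\sqrt\ell)\|v\|\ge c\Delta^2\|a\|_1.$$

By (5), normalizing leaves at least $c\sqrt\ell\,\|a\|_1\Delta^2/\operatorname{err}(s)$. This is at least $9\sqrt\ell\|a\|_1$ when the separation constant is large. ∎

**Lemma 5.** *Let $\pi\in\{1/2,1/(2K)\}$ and $b=|B|$. Suppose that some cluster has at least $1.2\pi b$ members in $B$ and that $\|A_B-P_B^\top P_B\|\le h^2b\Delta^2$, where $h\le c$. Then all but $Ch^2b$ members of $S=\operatorname{Core}(B,\pi)$ belong to one cluster $k$, and $\|\bar P_S-a\theta_k\|\le C_1h^2\Delta$ for some $a\in[1,R]$. The constants do not depend on $h$.*

*Proof.* Put $M=P_B^\top P_B$. Since $M$ has rank at most $K$, we have $\|\hat A-M\|\le2h^2b\Delta^2$ and $\|\hat A-M\|_F^2\le8Kh^4b^2\Delta^4$. Call $i$ *good* if its rows satisfy $\|\hat A_i-M_i\|\le r$, where $r=h\sqrt b\,\Delta^2$. At most $8Kh^2b$ indices are not good.

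For small $h$, the cluster in the hypothesis has at least $\lceil\pi b\rceil$ good members. For two of them, $M_i=(\omega_i/\omega_j)M_j$, so $\hat A_i$ is within $(1+R)r$ of the span of $\hat A_j$. By the definition of Core, all rows $\hat A_i$ with $i\in S$ lie within $(1+R)r$ of a single line through the origin. Thus, for good $i,j\in S$, the matrix with rows $M_i,M_j$ has second singular value at most $\sqrt2(2+R)r$.

Suppose these two indices have labels $k\ne l$, and let $b_k,b_l$ count those clusters in $B$. For a unit vector $(t,t')$,

$$\|tM_i+t'M_j\|^2=\Delta^4\sum_{q\in B}\omega_q^2\big(t\omega_iG_{kz_q}+t'\omega_jG_{lz_q}\big)^2\ge\Delta^4\lambda^2\min\{b_k,b_l\}.$$

The inequality holds because the principal submatrix of $G$ on $\{k,l\}$ has eigenvalues at least $\lambda$. It follows that $\min\{b_k,b_l\}\le Ch^2b$.

Among the clusters with a good member in $S$, all but one therefore have at most $Ch^2b$ members in $B$. This proves the first assertion. For the second, use $|S|\ge\pi b$ and take $a$ to be the average scale of the members of $S$ in the remaining cluster. ∎
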